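# Treatment Effect Risk on Sparse Networks: Sharp Bounds and Point Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized experiment does not reveal how badly a treatment affects those it affects worst. The conditional value at risk (CVaR) of the individual treatment effect can only be bounded, and the bounds are only as good as the recorded covariates. We show that a social network can remove this limitation, even when it also transmits interference. Suppose links form according to an unknown graphon with bounded expected degree, and the experiment is run once. Under a completeness or an observability condition, the data yield the same bounds as an oracle who observes every trait that drives link formation. If those traits determine the status-quo outcome, the whole distribution of individual effects is point identified, with no restriction on how the potential outcomes are coupled. This holds however weak the homophily is, including when the network says almost nothing about any one individual. Under weak homophily we characterize the sharp bounds without either condition. Our confidence sets are valid in finite samples for every bounded graphon and converge to our bounds, at rate $n^{-1/2}$ in block models. For low-rank graphons with continuous traits, the minimax rate for the CVaR is $\log\log n/\log n$.

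## 1 Introduction

A change that helps on average may harm many people. Kallus (2022) measures this risk by the CVaR of the individual treatment effect (ITE), the mean effect among the worst-affected fraction of the population. Nobody is observed under both treatments, so this quantity is not identified. He bounds it using the conditional average treatment effect (CATE) given covariates, and leaves interference as an open direction.

Covariate-based bounds miss any heterogeneity that was not recorded. This remains true of bounds that use whole outcome distributions (Heckman et al., 1997; Fan and Park, 2010; Ji et al., 2023; Du and Li, 2026). Narrower conclusions typically come from a factor model (Carneiro et al., 2003), a postulated correlation between potential outcomes (Bodik et al., 2025), or a restriction on their joint support (Koch and Imai, 2026). Work on network experiments, for its part, mostly targets average effects and treats the network as an obstacle (Aronow and Samii, 2017; Li and Wager, 2022; Schröder et al., 2026).

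But a network is also evidence about unrecorded traits, because people link to others who resemble them. When degrees grow, one can estimate each person's latent position and adjust for it (Auerbach, 2022; McFowland and Shalizi, 2023). When degrees are bounded, positions cannot be estimated consistently, and under weak homophily they can hardly be predicted at all.

In this paper we show that risk assessment does not need anyone's position. It needs only the joint *distribution* of position and each potential outcome, and the relevant part of that distribution can be recovered by counting small trees in the network. The resulting bounds match those of an oracle who sees all positions, and they can collapse to a point. We prove that they are sharp, that no network-derived covariate comes close to them in general, and that they can be estimated under interference. The conditions for sharpness are not needed for validity: if they fail, our confidence sets still cover.

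## 2 Problem Set Up and Definitions

Individuals $i=1,\dots,n$ have independent types $U_i\sim P$ on a standard Borel space. The type determines a covariate $X_i=x(U_i)\in[0,1]$ and outcomes $Y_i(a)=y_a(U_i)\in[0,1]$ under treat-none ($a=0$) and treat-all ($a=1$). A covariate vector can be encoded in $[0,1]$ without loss. Types include all idiosyncratic noise, so the law of $(X,Y(0),Y(1))$ is unrestricted.

The ITE is $\delta=Y(1)-Y(0)$ and the CATE is $\tau(X)=E[\delta\mid X]$. Our target is $\mathrm{CVaR}_\alpha(\delta)$, where
$$\mathrm{CVaR}_\alpha(Z)=\sup_\beta\Big(\beta+\frac1\alpha E\min(Z-\beta,0)\Big).$$
This functional is $1/\alpha$-Lipschitz in the Wasserstein distance $W_1$. On $[0,1]^2$ we define $W_1$ using the $\ell_1$ metric.

**Assumption 1 (Sparse graphon).** Given the types, each pair $i<j$ is linked independently with probability $\kappa(U_i,U_j)/n$. The symmetric function $\kappa$ is unknown, and $0\le\kappa\le L$ for a known $L$ with $1\le L\le n$.

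Let $G$ be this graph, and let $N[i]$ consist of $i$ and its neighbors. Treatments $A_i$ are independent fair coins, independent of the types and of $G$. We observe $G$ and $(X_i,A_i,Y_i)_{i\le n}$ once.

**Assumption 2 (Interference).** If $A_j=a$ for all $j\in N[i]$, then $Y_i=Y_i(a)$.

A *model* is a choice of $(P,x,y_0,y_1,\kappa)$. *No interference* means that $Y_i=Y_i(A_i)$ always.

**Remark 1 (What is assumed).** Assumption 1 is the inhomogeneous random graph of Bollobás et al. (2007). Assumption 2 says nothing about individuals whose neighborhoods have mixed treatments. It covers the response model of Li and Wager (2022), in which outcomes depend on one's type, one's treatment, and the fraction of treated neighbors (taken to be $A_i$ for isolated individuals). The substantive restrictions are that links are conditionally independent and that outcomes under a uniform policy depend only on one's own type.

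Define the compact self-adjoint operator $K$ on $L^2(P)$ by
$$Kf(u)=E[\kappa(u,U)f(U)].$$
A *position* is a function $\xi$ of the type such that $X$ is a function of $\xi$ and $\kappa(U_1,U_2)$ is a function of $(\xi_1,\xi_2)$. One example is $\xi=(X,\kappa(U,\cdot))$. Positions are not observed.

**Example 1 (Simple example).** There are no covariates, and $S_a=2Y(a)-1$ are fair signs with correlation $\rho$. The fraction harmed is $(1-\rho)/4$, and the two arms alone say nothing about it.

Suppose people have a slight preference for friends with the same status-quo outcome: $\kappa=\lambda(1+\theta S_0S_0')$, with $\lambda>0$ and $0<\theta<1$. With $c=(\lambda\theta)^3$,
$$\langle S_0,K^3S_0\rangle=c,\qquad \langle S_0,K^6S_0\rangle=c^2,\qquad \langle S_1,K^3S_0\rangle=\rho c.$$
Each quantity can be estimated from the outcomes at the two ends of paths of length three or six. Such ends typically have disjoint neighborhoods, so they can be exposed to different policies.

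The analyst need not know the form of $\kappa$. In *any* model with sign-valued $S_0$, the first two equations give $\|K^3S_0-cS_0\|^2=0$. The third then forces $E[S_0S_1]=\rho$.

## 3 Bounds

For a function $Z$ of the type, let $\mathcal I(Z)$ be the set of joint outcome laws that would be compatible with the data if $Z$ were the recorded covariate and there were no network. That is, it contains the law of $(Y'(0),Y'(1))$ for every triple $(Z',Y'(0),Y'(1))$ with $(Z',Y'(a))\sim(Z,Y(a))$ for both $a$.

Let $q_a(\cdot\mid Z)$ be the conditional quantile function of $Y(a)$, and let $V$ be an independent uniform variable. Set
$$\underline\Psi_\alpha(Z)=\mathrm{CVaR}_\alpha\big(q_1(V\mid Z)-q_0(1-V\mid Z)\big),\qquad \overline\Psi_\alpha(Z)=\mathrm{CVaR}_\alpha\big(q_1(V\mid Z)-q_0(V\mid Z)\big).$$
These are the smallest and largest ITE-CVaR over $\mathcal I(Z)$. The reason is that, among couplings of two laws, the comonotone one maximizes and the countermonotone one minimizes the mean of every concave function of the difference (Cambanis et al., 1976).

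### 3.1 Bounds from an Unobserved Covariate

Let $H=(K/L)^3$. Define *features* recursively:

- $x$ is a feature.
- If $\psi$ is a finite, possibly empty, product of features, then $H(y_a^k\psi)$ is a feature for each $a\in\{0,1\}$ and integer $k\ge0$.

There are countably many features, all with values in $[0,1]$. They are indexed by the same expressions in every model. Let $\Xi$ be the sequence of all features evaluated at $U$. It records an individual's covariate, the outcomes to be expected a few links away from someone of that type, the expected surroundings of those people, and so on.

**Theorem 1 (Network bounds).** Under Assumptions 1 and 2, every mixed moment of $(\Xi,Y(a))$ can be estimated with error $O_p(n^{-1/2})$, for each $a$. These moments determine $\mathcal I(\Xi)$, and
$$\underline\Psi_\alpha(X)\le\underline\Psi_\alpha(\Xi)\le\mathrm{CVaR}_\alpha(\delta)\le\overline\Psi_\alpha(\Xi)\le\overline\Psi_\alpha(X)\le\mathrm{CVaR}_\alpha(\tau(X)).$$

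The last term is the upper bound of Kallus (2022).

**Remark 2 (Related constructions).** Bickel et al. (2011) recover graphon parameters from counts of paths and of paths joined at a hub. Grebík and Rocha (2022) show that the tree densities of a graphon determine its iterated degree distributions, and $\Xi$ is a version of these that also tracks outcomes. Allman et al. (2011) study identifiability of block models. Comparing correlations at two lags, as in Example 1, goes back at least to Heise (1969). The particular difficulty here is that each vertex shows only one potential outcome, and nearby vertices cannot show different ones. Features therefore use one arm at a time and move three links at a time. Lemma 2 shows that the longer step loses nothing.

### 3.2 Matching the Oracle

Every feature is a function of every position, so $\mathcal I(\xi)\subseteq\mathcal I(\Xi)$. Either of two conditions gives equality.

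**(C) Completeness.** For some position $\xi$, the only square-integrable function $f$ of $\xi$ with $K(f\cdot h(x))=0$ for all bounded $h$ is $f=0$.

**(O) Observability.** No eigenfunction of $K$ with nonzero eigenvalue is orthogonal to all of the functions $x^by_a^k$, where $a\in\{0,1\}$ and $b,k\ge0$. In this case take $\xi=(X,\kappa(U,\cdot))$.

Condition (C) is of the kind used in measurement-error models (Hu and Schennach, 2008). It holds for every block model with an invertible connectivity matrix. Since the Gaussian kernel is strictly positive definite, it also holds for
$$\kappa=\lambda\big(1+\theta e^{-\|\zeta-\zeta'\|^2}\big),\qquad \xi=(X,\zeta),$$
for all $\lambda,\theta>0$ and latent traits $\zeta$ of any finite dimension and any distribution. Condition (O) is the Hautus observability test from control theory. It suits low-rank graphons, and asks that each direction of link formation have a nonzero inner product with something observable.

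**Theorem 2 (Oracle bounds).** Under (C) or (O), the conditional laws of $Y(a)$ given $\xi$ and given $\Xi$ coincide, for each $a$. Hence $\mathcal I(\Xi)=\mathcal I(\xi)$ and $E[\delta\mid\Xi]=E[\delta\mid\xi]$.

**Corollary 1 (Point identification).** The set $\mathcal I(\Xi)$ is a single law if and only if, almost surely, at least one potential outcome has a degenerate conditional law given $\Xi$. In particular, under (C) or (O), the joint law of $(Y(0),Y(1))$ is identified whenever $Y(0)$ is a function of $\xi$.

The last statement does not restrict the law of $Y(1)$ given $\xi$. When both outcomes contain noise unrelated to link formation, the coupling of that noise is all that remains unknown.

One might try instead to append network embeddings or neighbors' characteristics to $X$. This can fail entirely. When $\inf\kappa>0$, measure the strength of homophily by
$$\omega=\frac{\sup\kappa-\inf\kappa}{\sqrt{\inf\kappa}}.$$

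**Proposition 1 (Prediction is not enough).** Let $n\ge2L$, and let $Z_i$ be any function of $X_i$, $G$ and the types of all other individuals. Then
$$\mathrm{CVaR}_\alpha(E[\delta_i\mid Z_i])\ge\mathrm{CVaR}_\alpha(\tau(X))-2\omega/\alpha.$$

Take $\rho=-1$ and $\alpha=1/2$ in Example 1. Every such CATE bound is at least $-4\omega$, which tends to zero with $\theta$. Our bounds both equal the true value $-1$ for every $\theta>0$. Weak homophily increases the sample size we need, but does not change the limit.

### 3.3 Sharpness

Our bounds use only small trees. Could cycles, spectra or other global statistics improve them? They cannot under (C) or (O). Nor can they under the following condition, which places no rank or completeness restriction on $\kappa$.

**(W) Weak homophily.** $\inf\kappa>0$ and $\omega^2\le1/30$.

**Theorem 3 (Sharpness).** Fix a model satisfying (C), (O) or (W), and any $\nu\in\mathcal I(\Xi)$. There is a second model, with the same bound $L$, whose potential outcomes have joint law $\nu$ and which has the following property. Let $P_n$ and $P_n'$ be the laws of the data in the two models without interference.

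1. Under (C) or (O), $P_n=P_n'$ for every $n$.
2. Under (W), $P_n(E)\le\sqrt{2P_n'(E)}$ for every event $E$ and every $n\ge2L$.

So a confidence set for the joint law with coverage $1-\gamma$ in all models must contain each $\nu\in\mathcal I(\Xi)$ with probability at least $1-\gamma$ in case 1, and at least $1-\sqrt{2\gamma}$ in case 2. Theorem 1 allows interference and Theorem 3 holds without it. Under any of the three conditions, interference therefore costs nothing in identification.

## 4 Inference

Fix a product $\psi$ of features, an arm $a$ and a measurable $g:[0,1]\to[0,1]$. We estimate $m=E[\psi(U)g(Y(a))]$ by counting copies of a tree $T$.

Build $T$ as follows. Start with a *labelled* root that carries the arm $a$, the function $g$, and the number $b$ of factors $x$ in $\psi$. For each factor $H(y_{a'}^k\psi')$, attach a path of length three. Its far end is the root of the tree built in the same way from $\psi'$, $a'$ and $g(y)=y^k$. Each labelled vertex $v$ then carries some $(a_v,g_v,b_v)$, and labelled vertices are at distance at least three from each other. If $T$ has $s$ vertices, expanding each $H$ gives
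$$m=L^{1-s}\,E\Big[\prod_{vv'\in T}\kappa(U_v,U_{v'})\prod_{v\text{ labelled}}x(U_v)^{b_v}g_v(y_{a_v}(U_v))\Big],\tag{1}$$
with independent types $U_v$.

Sum over the injections $\iota$ of $T$ into $G$ that send edges to edges, using inverse-probability weights as in Aronow and Samii (2017):
$$\hat m=\frac1{nL^{s-1}}\sum_\iota w_\iota\prod_vX_{\iota v}^{b_v}g_v(Y_{\iota v}),\qquad w_\iota=2^{|\bigcup_vN[\iota v]|}\prod_v\mathbf 1\{A_j=a_v\ \forall j\in N[\iota v]\}.\tag{2}$$
Here $v$ ranges over labelled vertices.

**Lemma 1.** Under Assumptions 1 and 2, $E|\hat m-m|\le(12e^Ls)^s/\sqrt n$.

Fix an enumeration $\psi_1,\psi_2,\dots$ of all products of features, with tree sizes $s_1,s_2,\dots$. We also read each $\psi_j$ as a monomial in the coordinates of $\Xi$. Then it can be averaged under any law $Q$ for $(\Xi,y_0,y_1)$ on $[0,1]^{\mathbb N}\times[0,1]^2$.

> **Algorithm 1: Confidence set for the joint law and for ITE-CVaR**
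>
> **Input:** Data, bound $L$, error level $\gamma$, number of products $J$.
>
> 1. For $j\le J$, $a\in\{0,1\}$ and $t\in[-1,1]$, compute $\hat m_{j,a}(t)$ from (2) with $\psi_j$ and $g(y)=\mathbf 1\{y>t\}$.
> 2. Set $r_j=4j(j+1)(12e^Ls_j)^{s_j}/(\gamma\sqrt n)$.
> 3. Keep every law $Q$ such that, for all $j\le J$,
> $$\sum_a\int_{-1}^1\big|E_Q[\psi_j\mathbf 1\{y_a>t\}]-\hat m_{j,a}(t)\big|\,dt\le r_j.$$
> 4. Return the set $\hat{\mathcal I}$ of their $(y_0,y_1)$-marginals, and the range of $\mathrm{CVaR}_\alpha(y_1-y_0)$ over $\hat{\mathcal I}$.

The constraints are convex in $Q$ and involve finitely many coordinates. The algorithm estimates neither $\kappa$ nor any position.

### 4.1 Validity and Convergence

**Theorem 4 (Confidence sets).** Suppose Assumptions 1 and 2 hold. There are deterministic numbers $\varepsilon_n$, depending on the model and the inputs, with the following properties.

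1. For every $n$ and $J$, with probability at least $1-\gamma$,
$$\mathcal I(\Xi)\subseteq\hat{\mathcal I}\qquad\text{and}\qquad\sup_{\nu'\in\hat{\mathcal I}}\ \inf_{\nu\in\mathcal I(\Xi)}W_1(\nu',\nu)\le\varepsilon_n.$$
2. If $J\to\infty$ and $\gamma\sqrt n\to\infty$, then $\varepsilon_n\to0$.
3. If in addition $\Xi$ takes finitely many values, then $\varepsilon_n=O(1/(\gamma\sqrt n))$.

On the event in part 1, for all $\alpha$ simultaneously, the reported interval contains $[\underline\Psi_\alpha(\Xi),\overline\Psi_\alpha(\Xi)]$ and extends at most $\varepsilon_n/\alpha$ beyond either end. In the setting of Corollary 1 it shrinks to the true ITE-CVaR, although the analyst never assumed point identification.

Part 3 covers every stochastic block model with finitely many covariate values. The number of blocks may be unknown, the outcomes may be continuous, and recovering the blocks may be impossible.

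### 4.2 Minimax Rate with Continuous Positions

A parametric rate is not available in general. Let $\mathcal M(L,\sigma)$ be the class of models without covariates in which:

- every nonzero eigenvalue of $K$ has absolute value at least $\sigma$;
- the latent CATE $\tau_\xi=E[\delta\mid\kappa(U,\cdot)]$ lies in the range of $K$.

Well-conditioned random dot product graphs with a CATE linear in position are examples. Let $\Psi=\mathrm{CVaR}_\alpha(\tau_\xi)$. This is the bound of Kallus (2022) with position as the covariate.

**Theorem 5 (Minimax rate).** Fix $\alpha\in(0,1)$, $L\ge3$ and $0<\sigma\le\min(\alpha,1-\alpha)/8$. Then
$$\inf_{\hat\Psi}\sup_{\mathcal M(L,\sigma)}E|\hat\Psi-\Psi|\asymp\frac{\log\log n}{\log n}.$$
The upper bound holds under Assumption 2. The lower bound holds even without interference, and even among models in which $\Psi$ is the ITE-CVaR and $\mathcal I(\Xi)$ is a single law. Each fixed moment of $\tau_\xi$ can be estimated at rate $n^{-1/2}$, uniformly over $\mathcal M(L,\sigma)$.

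The same rate governs the estimation of a Poisson mixing distribution (Miao et al., 2024). Our proof adapts moment comparison (Wu and Yang, 2020) and moment matching (Cai and Low, 2011). Here the moments must match conditionally on whichever potential outcome is observed.

## 5 Concluding Remarks

One experiment on one sparse network can bound treatment effect risk as tightly as if the traits behind its links had been recorded. It can thus establish how many people are harmed, and by how much, while revealing almost nothing about who they are.

Several limits remain. If (C), (O) and (W) all fail, our bounds are valid but we do not claim that they are sharp. The constants in Algorithm 1 are conservative, and we make no claim of computational efficiency. Most importantly, the model excludes triadic closure and any direct dependence of treat-all or treat-none outcomes on one's degree or on neighbors' types. Influence can imitate homophily (Shalizi and Thomas, 2011), so a sensitivity analysis for these restrictions would be valuable.

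# Appendices

## A Proofs for Section 3

Write $L^2(Z)$ for the square-integrable functions of $Z$, and $\Pi$ for conditional expectation given $\Xi$.

### A.1 Preliminary lemma

**Lemma 2.** For each $a$ and each $f\in L^2(\Xi,y_a)$, we have $Kf=K\Pi f\in L^2(\Xi)$.

*Proof.* The functions $y_a^k\psi$ span a dense subspace of $L^2(\Xi,y_a)$, and $H$ maps them to features. By continuity, $H$ maps $L^2(\Xi,y_a)$ into $L^2(\Xi)$.

Put $f^\perp=f-\Pi f$. Then $Hf^\perp$ and $H^2f^\perp$ lie in $L^2(\Xi)$, so
$$\|Hf^\perp\|^2=\langle f^\perp,H^2f^\perp\rangle=0.$$
Since $K$ is self-adjoint, it has the same kernel as $H$. Hence $Kf=K\Pi f$.

Finally, $K=LH^{1/3}$, using the real cube root. So $K$ is a norm limit of polynomials in $H$, and it preserves $L^2(\Xi)$. ∎

### A.2 Proof of Theorem 1

Apply Lemma 1 with $g(y)=y^k$. A law on $[0,1]^{\mathbb N}\times[0,1]$ is determined by its mixed moments, so these moments determine $\mathcal I(\Xi)$.

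The true law belongs to $\mathcal I(\Xi)$, and $\mathcal I(\Xi)\subseteq\mathcal I(X)$ because $x$ is a feature. This gives the first four inequalities. The last is Jensen's inequality conditional on $X$. ∎

### A.3 Proof of Theorem 2

Suppose (C) holds. For bounded $g$, let $f=E[g(y_a)\mid\xi]-\Pi g(y_a)$, which is a function of $\xi$. Because $\xi$ is a position, $K\phi=KE[\phi\mid\xi]$ for every $\phi$. Therefore, for bounded $h$,
$$K(f\,h(x))=K\big(h(x)g(y_a)-\Pi[h(x)g(y_a)]\big)=0$$
by Lemma 2. Thus $f=0$, and the conditional laws agree.

Suppose (O) holds. By Lemma 2 and self-adjointness, $K$ preserves $L^2(\Xi)^\perp$. If $K$ is nonzero on this subspace, it has an eigenfunction $e$ there with eigenvalue $\lambda\ne0$. For every $f=x^by_a^k$, Lemma 2 gives
$$\lambda\langle e,f\rangle=\langle e,Kf\rangle=0,$$
which contradicts (O). Hence $K=\Pi K\Pi$, so $\kappa(U,\cdot)$ is a function of $\Xi$. Then $\xi$ and $\Xi$ generate the same $\sigma$-field up to null sets.

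In both cases, a conditional coupling given $\Xi$ is also a conditional coupling given $\xi$. This proves $\mathcal I(\Xi)\subseteq\mathcal I(\xi)$. The reverse inclusion always holds. ∎

### A.4 Proof of Corollary 1

Two laws have a unique coupling if one of them is degenerate. If neither is, their comonotone coupling has positive covariance and their countermonotone coupling has negative covariance. If this happens with positive probability, $E[Y(0)Y(1)]$ varies over $\mathcal I(\Xi)$. The last claim follows from Theorem 2. ∎

### A.5 Proof of Proposition 1

Let $R_i=(G,(U_j)_{j\ne i})$. Compare its law given $U_i=u$ with the law in which every link at $i$ has probability $\inf\kappa/n$. The Kullback–Leibler divergence between Bernoulli laws with parameters $p$ and $q$ is at most $(p-q)^2/(q(1-q))$. Summing over the links at $i$ bounds the divergence by $2\omega^2$, uniformly in $u$.

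Since $X_i$ is a function of $U_i$, mutual information satisfies
$$I(U_i;R_i\mid X_i)\le I(U_i;R_i)\le2\omega^2.$$
Pinsker's inequality, Jensen's inequality and $|\delta_i|\le1$ give
$$E\big|E[\delta_i\mid X_i,R_i]-\tau(X_i)\big|\le2\omega.$$
The claim follows because CVaR is $1/\alpha$-Lipschitz and can only increase under conditioning on less. ∎

### A.6 Proof of Theorem 3

Choose a conditional coupling given $\Xi$ that produces $\nu$, and draw $(Y'(0),Y'(1))$ from it.

*Case (C) or (O).* Give the second model the type $(U,Y'(0),Y'(1))$, with the same $x$ and $\kappa$. Condition on all positions and treatments. In both models the graph has the same law and is independent of the outcomes. The outcomes are independent, and by Theorem 2 they have the same laws in both models. Hence $P_n=P_n'$.

*Case (W).* We use the second-moment method, as Mossel et al. (2015) do for block models. Give the second model the type $(\Xi,Y'(0),Y'(1))$ and the graphon
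$$\bar\kappa=E[\kappa(U_1,U_2)\mid\Xi_1,\Xi_2].$$
It takes values in $[\inf\kappa,\sup\kappa]$, and its operator is $\Pi K\Pi$. Put $D=\kappa-\bar\kappa$.

The variables $O_i=(\Xi_i,A_i,Y_i)$ have the same i.i.d. law in both models, and the data are a function of $(O,G)$. By Lemma 2, the operator with kernel $D$ annihilates $L^2(\Xi,y_a)$ for each $a$. Therefore
$$E[D(U_1,u)\mid O_1]=0\quad\text{for almost every }u.\tag{3}$$

Let $\tilde U_i$ be a conditionally independent copy of $U_i$ given $O_i$, and let $\Lambda$ be the likelihood ratio of $(O,G)$ between the first model and the second. Integrating over each link gives
$$E'\Lambda^2=E\prod_{i<j}\Big(1+\frac{h_{ij}}n\Big)\le E\exp\Big(\frac1n\sum_{i<j}h_{ij}\Big),\qquad h_{ij}=\frac{D(U_i,U_j)D(\tilde U_i,\tilde U_j)}{\bar\kappa_{ij}(1-\bar\kappa_{ij}/n)}.$$
For $n\ge2L$ we have $|h_{ij}|\le2\omega^2$. By (3), $h_{ij}$ integrates to zero over either one of the independent triples $(O_i,U_i,\tilde U_i)$ and $(O_j,U_j,\tilde U_j)$.

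Expand $E(\sum_{i<j}h_{ij})^k$. A term vanishes unless every index in it appears at least twice, so a nonzero term has at most $k$ distinct indices. If $k\le n$, there are at most $\binom nkk^{2k}\le(enk)^k$ such terms. If $k>n$, there are at most $n^{2k}\le(enk)^k$ terms in all. Using $k^k/k!\le e^k$,
$$E'\Lambda^2\le\sum_{k\ge0}(2e^2\omega^2)^k\le2.$$
The Cauchy–Schwarz inequality completes the proof. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 1

For any injection $\iota$ of the vertices of $T$ into $\{1,\dots,n\}$, let
$$Z_\iota=\mathbf 1\{\iota\text{ sends edges to edges}\}\prod_{v\text{ labelled}}X_{\iota v}^{b_v}g_v(Y_{\iota v}(a_v))\in[0,1].$$
Put $c_n=1/(nL^{s-1})$. By Assumption 2, $\hat m=c_n\sum w_\iota Z_\iota$. Define also $\tilde m=c_n\sum Z_\iota$ and $m^\circ=E[\hat m\mid U,G]$.

We use one counting fact. A connected graph on $k$ vertices has at most $n^k(L/n)^{k-1}=nL^{k-1}$ embeddings in $G$ in expectation, as one sees by keeping only a spanning tree.

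*Bias of $\tilde m$.* By (1), $E\tilde m=m\prod_{k<s}(1-k/n)$. So the bias is at most $s^2/n$.

*Variance of $\tilde m$.* Injections with disjoint images give independent terms. Two copies of $T$ can overlap in at most $(s+1)^s$ patterns, and each union is connected with at most $2s-1$ vertices. Thus $\mathrm{Var}(\tilde m)\le(s+1)^s/n$.

*Difference between $m^\circ$ and $\tilde m$.* We have $E[w_\iota\mid U,G]=1$, unless the neighborhoods of two labelled vertices with different arms meet, in which case $w_\iota=0$. These vertices are at distance at least three in $T$. So a meeting requires an extra edge inside the image, or an outside vertex adjacent to two vertices of the image. Given the types and the edges of the copy, this has probability at most $\binom s2(L+L^2)/n$. Hence $E|\tilde m-m^\circ|\le s^2L^2/n$.

*Variance due to treatment assignment.* Let $N[\iota]$ be the union of the neighborhoods of all vertices in the image. Given $(U,G)$, the weights $w_\iota$ and $w_{\iota'}$ are independent unless $N[\iota]$ meets $N[\iota']$. Their covariance is always at most $2^{|N[\iota]|}$.

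If the neighborhoods meet, the two copies overlap, are joined by an edge, or are joined through one further vertex. This gives at most $(s+1)^s+2s^2\le3(s+1)^s$ connected patterns, each with at most $2s+1$ vertices. Given the types and the edges of a pattern, the remaining vertices join $N[\iota]$ independently, each with probability at most $sL/n$. So the conditional mean of $2^{|N[\iota]|}$ is at most $2^{2s+1}e^{sL}$. It follows that
$$E(\hat m-m^\circ)^2\le6L^2(s+1)^s4^se^{sL}/n.$$

Adding the four contributions and using $L\le e^{L/2}$ gives
$$E|\hat m-m|\le\frac{2s^2L^2}n+\frac{(s+1)^{s/2}\big(1+\sqrt6\,L2^se^{sL/2}\big)}{\sqrt n}\le\frac{(2e^Ls)^s+(10e^Ls)^s}{\sqrt n},$$
which is at most $(12e^Ls)^s/\sqrt n$. ∎

### B.2 Proof of Theorem 4

*Part 1.* Let $m_{j,a}(t)$ be the estimand of $\hat m_{j,a}(t)$. By Lemma 1, Markov's inequality and $\sum_j1/(j(j+1))=1$, with probability at least $1-\gamma$,
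$$\sum_a\int_{-1}^1|\hat m_{j,a}(t)-m_{j,a}(t)|\,dt\le r_j\quad\text{for all }j\le J.$$
On this event, the algorithm keeps every law whose two $(\Xi,y_a)$-marginals are correct. So $\mathcal I(\Xi)\subseteq\hat{\mathcal I}$. Moreover, every law it keeps belongs to the deterministic set $\mathcal Q_n$ defined by
$$\sum_a\int_{-1}^1\big|E_Q[\psi_j\mathbf 1\{y_a>t\}]-m_{j,a}(t)\big|\,dt\le2r_j\quad\text{for all }j\le J.\tag{4}$$
Let $\varepsilon_n$ be the supremum, over $Q\in\mathcal Q_n$, of the $W_1$ distance from the outcome marginal of $Q$ to $\mathcal I(\Xi)$.

*Part 2.* Each $r_j$ tends to zero. In (4), the range $t<0$ controls $E_Q\psi_j$. The identity $y^k=\int_0^1kt^{k-1}\mathbf 1\{y>t\}\,dt$ shows that the range $t\ge0$ controls $E_Q[\psi_jy_a^k]$ for $k\ge1$.

By compactness, any sequence $Q_n\in\mathcal Q_n$ has a weakly convergent subsequence. The limit has the correct mixed moments of $(\Xi,y_a)$ for each $a$, so its outcome marginal lies in $\mathcal I(\Xi)$. Since $W_1$ metrizes weak convergence on $[0,1]^2$, we get $\varepsilon_n\to0$.

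*Part 3.* Put $\eta=1/(\gamma\sqrt n)$, and let constants depend on the model. Choose a finite subvector $z$ of $\Xi$ that distinguishes its possible values. Call the resulting points $z_1,\dots,z_B$, each of positive probability. Let $b(z)$ be the index of a nearest point. Then
$$p(z)=\prod_b\|z-z_b\|^2\ge c\|z-z_{b(z)}\|^2.$$
The polynomial $p$ has mean zero under the true law. For large $n$, (4) therefore gives $E_Qp\le C\eta$ for all $Q\in\mathcal Q_n$.

Choose polynomials $\ell_b$ with $\ell_b(z_{b'})=\mathbf 1\{b=b'\}$. The polynomial $S_b=3\ell_b^2-2\ell_b^3$ takes the same values at these points and has zero gradient there. By Taylor's theorem,
$$|S_b(z)-\mathbf 1\{b(z)=b\}|\le Cp(z).$$
Applying (4) to the monomials of $S_b$ gives
$$\int_{-1}^1\big|Q(b(z)=b,\ y_a>t)-P(b(z)=b,\ y_a>t)\big|\,dt\le C\eta.$$
Thus the probability of each cell $\{b(z)=b\}$ is correct to within $C\eta$. The conditional law of each $y_a$ in each cell is also correct to within $C\eta$ in $W_1$.

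Within each cell, transport $y_0$ and $y_1$ optimally to their true conditional laws. Then restore the true cell probabilities. This moves the outcome law by at most $C\eta$ and produces an element of $\mathcal I(\Xi)$. ∎

### B.3 Proof of Theorem 5

**Upper bound.** The squared eigenvalues of $K$ sum to $E\kappa^2\le L^2$, so its rank is at most $R=\lfloor L^2/\sigma^2\rfloor$. Functions in the range of $K$ are functions of $\kappa(U,\cdot)$. Since $\tau_\xi$ lies in that range, it is the orthogonal projection of $\delta$ onto it.

Fix $d\ge2$. Consider all products of at most $d$ features of the form $H^py_a$ with $1\le p\le2R$. There are at most $(4R+1)^d$ of them, and their trees have at most $6Rd+1$ vertices. Estimate their means by (2) with $g=1$. By Lemma 1, the largest error $\Delta$ satisfies
$$E\Delta\le e^{Cd\log d}/\sqrt n.$$

Select a model in $\mathcal M(L,\sigma)$ whose means minimize the largest discrepancy from these estimates, to within $1/n$. Choosing from a countable family with dense mean vectors makes the selection measurable. The means in the selected and true models differ by at most $2\Delta+1/n$.

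Let
$$q(t)=1-\prod_\mu(1-t/\mu),$$
where $\mu$ ranges over the nonzero eigenvalues of $H$ in the two models. This polynomial has degree at most $2R$ and no constant term. The absolute values of its coefficients sum to at most $(1+(L/\sigma)^3)^{2R}$.

In both models, $q(H)$ is the projection onto the range of $K$, so $\tau_\xi=q(H)(y_1-y_0)$. Expanding powers shows that the first $d$ moments of $\tau_\xi$ differ between the models by at most $C^d(2\Delta+1/n)$. For fixed $d$, this proves the claim about moments.

By Jackson's theorem, a 1-Lipschitz function on $[-1,1]$ that vanishes at zero is within $C/d$ of a polynomial of degree $d$. That polynomial is uniformly bounded, so its Chebyshev expansion shows that its absolute coefficients sum to at most $C^d$. Hence the expected $W_1$ distance between the two laws of $\tau_\xi$ is at most
$$C/d+e^{Cd\log d}/\sqrt n.$$
Take $d=\lfloor c\log n/\log\log n\rfloor$ with $c$ small, and report $\Psi$ in the selected model.

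**Lower bound.** Let $d=\lceil3\log n/\log\log n\rceil$.

*Step 1: A signed measure.* Let $f$ be the tent function on $[0,1]$ with height one, center $1/2$ and half-width $1/(10d)$. Suppose a polynomial $p$ of degree at most $d$ were uniformly within $1/4$ of $f$. It would fall by at least $1/2$ between $1/2$ and $1/2+1/(10d)$. Bernstein's inequality $|p'(y)|\le d\|p\|_\infty/\sqrt{y(1-y)}$ bounds its derivative there by $3d$, a contradiction.

By the Hahn–Banach theorem, there is a signed measure $\mu$ of total variation norm one that annihilates polynomials of degree at most $d$ and has $\int f\,d\mu\ge1/4$. Let $M(t)=\mu([0,t])$. Since $\int f\,d\mu=-\int f'M$ and $\int(f')^2=20d$,
$$\int M^2\ge\frac1{320d}.$$

*Step 2: Two couplings.* Write $\mu=(\pi_+-\pi_-)/2$ with probability measures $\pi_\pm$, and set
$$\nu_0=\tfrac12(\pi_+\otimes\pi_++\pi_-\otimes\pi_-),\qquad\nu_1=\tfrac12(\pi_+\otimes\pi_-+\pi_-\otimes\pi_+).$$
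Then $\nu_0-\nu_1=2\mu\otimes\mu$, and $\delta$ is symmetric under both laws. Writing $|y-y'|=\int(\mathbf 1\{y\le t\}-\mathbf 1\{y'\le t\})^2dt$ gives
$$E_{\nu_1}|\delta|-E_{\nu_0}|\delta|=4\int M^2\ge\frac1{80d}.$$

*Step 3: Two models.* Let the type be $u=(y_0,y_1)$, let $\kappa(u,u')=1+u\cdot u'$, and put $w=\min(\alpha,1-\alpha)$. In model $b\in\{0,1\}$, the type law is the mixture of $\nu_b$ and point masses at $(0,0)$, $(1,0)$ and $(0,1)$, with respective weights
$$w/2,\qquad w/2,\qquad\alpha-w/2,\qquad1-\alpha-w/2.$$

The nonzero eigenvalues of $K$ are those of the Gram matrix of $(1,y_0,y_1)$. The three point masses make each of them at least $(2-\sqrt3)w/2\ge w/8$. The range of $K$ is the span of $1,y_0,y_1$. So both models lie in $\mathcal M(L,\sigma)$ and have $\tau_\xi=\delta$. Each $y_a$ is a linear combination of features $H^py_a$, so $\mathcal I(\Xi)$ is a single law.

Zero is an $\alpha$-quantile of $\delta$ in both models. Hence
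$$\Psi_b=-\frac1\alpha\Big(\alpha-\frac w2+\frac w4E_{\nu_b}|\delta|\Big),\qquad|\Psi_1-\Psi_0|\ge\frac w{320\alpha d}.$$

*Step 4: The data laws are close.* Assume no interference, and change the law of one individual's type at a time. When changing individual $i$, condition on all treatments, all other types, and all links not involving $i$. What remains is one coordinate of $U_i$ and the links at $i$.

Take independent Bernoulli$(1/n)$ links as the reference law, with standardized indicators $\chi_j$. Given $U_i=u$, the links at $i$ have likelihood ratio
$$\prod_{j\ne i}\Big(1+\frac{u\cdot U_j}{\sqrt{n-1}}\chi_j\Big).$$
Expand this product. Terms with at most $d$ factors $\chi_j$ are polynomials of degree at most $d$ in $u$. The two type laws differ by $w\,\mu\otimes\mu$, so integrating over the unobserved coordinate of $u$ removes these terms.

Since $|u\cdot U_j|\le2$, orthonormality bounds the squared $L^2$ norm of the remaining terms by $\sum_{k>d}4^k/k!$, uniformly in $u$. Summing over the $n$ changes, the total variation distance between the two data laws is at most
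$$n\Big(\frac{e^44^{d+1}}{(d+1)!}\Big)^{1/2}=n^{-1/2+o(1)}.$$
Le Cam's two-point inequality gives minimax risk at least $c/d$, which is of order $\log\log n/\log n$. ∎
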